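# Efficient Nodes Need Deep Networks: Unconditional Trade-offs Between Computation and Depth in Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth bounds for message-passing graph neural networks (GNNs) are often derived in the CONGEST model, where computation inside a node is free. We prove, with no complexity assumption, that charging for this computation changes the depth required even for sequentially easy problems. First, we construct a graph property in $\mathsf P$ that CONGEST decides in two rounds, although deterministic polynomial-time nodes need depth times width $\Omega(n^{2/3-\varepsilon})$, even with a pooling readout. Second, we construct a locally checkable labeling task, solvable sequentially in linear time, whose optimal depth with local time $T$ is $\Theta(\log n+n/\log T)$, from polynomial to exponential $T$. Third, we show that a class of local computations matches CONGEST on all efficiently checkable tasks exactly when it solves every total $\mathsf{NEXP}$ search problem. These results settle the trade-off problem posed for the Resource-Limited CONGEST model. All of them allow nodes to know their identifiers and the size of the graph.

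## 1 Introduction

The expressiveness of message-passing GNNs is usually measured by the information that can reach a node. Comparisons with the Weisfeiler-Lehman (WL) test describe what anonymous nodes can distinguish (Xu et al., 2019). Comparisons with CONGEST describe what can cross a graph within a given depth and width (Loukas, 2020). Neither accounts for the cost of evaluating the update functions.

Anonymous (2024) observed that free local computation lets CONGEST solve NP-complete problems in a number of rounds linear in the number of edges. They introduced the Resource-Limited CONGEST (RL-CONGEST) model, which confines nodes to a complexity class. Their first open problem asks for a non-trivial trade-off between local computation and rounds.

Sequentially hard problems say little about this question, because efficient nodes cannot solve them at any polynomial depth. The informative case is the following. **If a problem is easy for a sequential computer, and easy for a shallow network with unrestricted nodes, must it be easy for a shallow network with efficient nodes?** We show that the answer is no.

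- **A Property in P Separates the Models.** A polynomial-time graph property has depth 2 in CONGEST. At the same width, it needs polynomial depth when nodes are deterministic and run in polynomial time.
- **Halving the Depth Can Square the Time.** For one labeling task defined by finitely many local rules, the local time needed at depth $d$ is $2^{\Theta(n/d)}$ over essentially the whole range of depths. A variant has depth $O(\log n)$ in CONGEST and $n^{1-o(1)}$ with polynomial-time nodes.
- **Free Computation Amounts to Total NEXP Search.** We characterize the classes for which RL-CONGEST loses nothing. Even $\mathsf{PSPACE}$ is insufficient unless $\mathsf{PSPACE}=\mathsf{EXP}$.

Section 2 fixes the model, and Section 3 discusses earlier separations. Section 4 states our results and explains the ideas. Section 5 lists open problems. The appendices contain the proofs.

## 2 Preliminaries

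### 2.1 Notations

We write $[n]=\{0,\dots,n-1\}$ and $\lambda=\lceil\log n\rceil$, with logarithms in base 2. Inputs are simple connected graphs with $n$ nodes and $O(\log n)$-bit features on nodes and edges. An edge feature may include an orientation, which does not restrict communication. The class $\mathsf E$ consists of the languages decidable in time $2^{O(m)}$ on inputs of length $m$.

### 2.2 Networks and Their Resources

Each node initially knows $n$, its unique identifier in $[n]$, its features, the identifiers of its neighbors, and the features of its incident edges.

**Definition 1 (Network).** A *network* is a program for a fixed efficient universal Turing machine, run at every node. In each of $d$ rounds, it updates the node's state and sends each neighbor at most $w\lambda$ bits. It then produces an output. We call $d$ the *depth* and $w$ the *width*. The *size* $s$ is the length of the program. The *time* $T$ bounds the number of steps in each call of the program, on every $n$-node input.

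Networks are deterministic unless stated otherwise, and the program may depend on $n$. Leaving $s$ and $T$ unrestricted gives CONGEST. Leaving $w$ unrestricted as well gives LOCAL. A uniform polynomial-time algorithm has $s+\log T=O(\log n)$. For a finite-precision GNN, $s$ counts the bits describing the architecture and weights.

### 2.3 Graph-Level and Node-Level Tasks

To decide a graph property, a network uses a *$b$-bit readout*. Node outputs are $b$-bit strings, which are pooled by an associative and commutative operation evaluated by the program. The answer is an arbitrary function of the pooled value. This covers sum, mean and max pooling in fixed-point arithmetic. The usual rule of distributed decision, which accepts when all nodes accept, is a one-bit readout.

A node-level task specifies the valid output labelings of each input, with $O(\log n)$ bits per label. It is *efficiently checkable* if validity is decidable in polynomial time. It is a *locally checkable labeling* (LCL) if degrees and label sets are bounded and validity is specified by finitely many allowed constant-radius neighborhoods (Naor & Stockmeyer, 1995). Our LCLs are defined on all labeled graphs of maximum degree at most 7, with no further promise.

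### 2.4 Total NEXP Search

A *total $\mathsf{NEXP}$ search problem* consists of an integer polynomial $p$ with $p(m)>m$ and a verifier $V(u,z)$. The witness $z$ has $2^{p(|u|)}$ bits, the verifier runs in time $2^{O(p(|u|))}$, and every $u$ has an accepted witness. A *solver* is a language $\{(u,i):z_u[i]=1\}$ for some choice of accepted witnesses $z_u$.

## 3 Limits of Existing Separations

**Some Separations Require an Unknown Graph Size.** Aldema Tshuva & Oshman (2023) separate polynomial-time local decision from the intersection of $\mathsf P$ and local decision when nodes do not know $n$. Feuilloley et al. (2026) give a simpler proof. Closest to our labeling results, Cruciani et al. (2026) construct an LCL that takes $O(\log n)$ rounds with arbitrary update functions and $\Omega(\sqrt n)$ rounds with computable ones. In their task, distant nodes must agree on the outcome of a computation written in the graph. They also prove that such a gap disappears for every LCL once a bound on $n$ is known, as it is in RL-CONGEST.

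**Other Separations Require Assumptions.** For known $n$, Aldema Tshuva & Oshman assume $\mathsf{UP}\cap\mathsf{coUP}\ne\mathsf P$. Harsha et al. (2007) prove two-party trade-offs between communication and computation under hardness assumptions, and for deterministic protocols relative to a random oracle. Blin et al. (2026) obtain CONGEST lower bounds with restricted local computation, assuming that circuit evaluation has no polynomial parallel speedup.

To our knowledge, no unconditional separation between polynomial-time and unrestricted nodes was known for a polynomial-time problem when nodes know $n$.

## 4 Our Results

### 4.1 A Property in P Separates RL-CONGEST from CONGEST

**Theorem 1.** *For every rational $\varepsilon\in(0,1/3]$, there is an isomorphism-invariant property $\mathcal P\in\mathsf P$ of attributed graphs such that:*

1. *A deterministic network of depth 2 and width 1 decides $\mathcal P$.*
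2. *With polynomial-time nodes, $\mathcal P$ can be decided deterministically with depth at most $n^{2/3}$ and width 1. It can also be decided by a randomized algorithm with depth 2, width $O(1)$ and error $1/n$.*
3. *For all large $n$, every deterministic network that decides $\mathcal P$ with a readout of at most $n^\varepsilon$ bits satisfies*
$$dw+s+\log T\ \ge\ n^{2/3-\varepsilon}.$$

*The upper bounds use the rule that all nodes must accept.*

Thus a narrow network for $\mathcal P$ can be any two of shallow, deterministic and efficient, but not all three. The WL lower bound of Anonymous (2024) rests on the fact that no short deterministic hash can test equality. Here adequate short hashes exist, but computing them is provably infeasible.

Some restriction on width is needed in an unconditional result. If $\mathsf P=\mathsf{NP}$, a node with unlimited width can efficiently reject exactly when its view occurs in no yes-instance. For properties in $\mathsf P$, this matches every algorithm that uses the all-accept rule.

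**Proof idea.** The graph contains many pairs of adjacent nodes, and each pair must compare two long strings. The two-round network compares only one position per pair. One pair chooses its position by diagonalizing against a program written in the input. This takes exponential time, so a property in $\mathsf P$ cannot refer to the chosen position.

The other pairs remove this dependence. They act as the provers of a two-prover game, and they catch a difference whenever the first pair misses it. The combined verdict is therefore independent of the hard position and is easy to compute. Now write the program of an efficient network in the input. Its first pair is fooled by construction, and its other pairs could compensate only by proving a false statement.

### 4.2 Depth and Local Time Obey a Tight Exponential Law

**Theorem 2.** *There are an LCL $\Pi$, solvable in linear sequential time, and a constant $C$ such that for all large $n$:*

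1. *Every network solving $\Pi$, of any width, has*
$$d=\Omega\left(\log n+\frac{n}{s+\log(nT)}\right).$$
2. *For every $T\in[n^C,2^n]$ and $w\ge1$, a network with time $T$, width $w$ and size at most $C\log n$ solves $\Pi$ with*
$$d=O\left(\log n+\frac n{\log T}+\frac{\log T}{w\log n}\right).$$

Among networks of size $O(\log T)$, the optimal depth is therefore
$$\Theta(\log n+n/\log T).$$
Width 1 attains this bound whenever $\log T\le\sqrt n$.

Two distant nodes in our task receive addresses in an exponentially long computation. They must give compatible answers without seeing each other's address. A sequential algorithm sees both addresses and has only one constraint to satisfy. A shallow network must satisfy all possible constraints with a single rule, and this forces it to determine the outcome of the computation. The principle comes from multiplayer games and decentralized control (Peterson & Reif, 1979; Babai et al., 1991; Bernstein et al., 2002). We implement it with finitely many local rules and constant-factor overhead, which makes the bound tight.

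Under the standard hardness assumption of Impagliazzo & Wigderson (1997), the same law governs non-uniform networks.

**Corollary 1.** *Suppose some language in $\mathsf E$ requires circuits of size $2^{\Omega(m)}$ at all large input lengths $m$. If $\Pi$ is solved using local Boolean circuits of size $S\ge n$, which may differ between nodes and layers, then $d=\Omega(n/\log S)$.*

### 4.3 The Gap Is Nearly Linear with Small Messages

**Theorem 3.** *There is an LCL $\Pi'$, solvable in linear sequential time, that has a network of depth $O(\log n)$, width 1 and time $n^{O(\log n)}$. Every network for $\Pi'$ with $s+\log T=o(\log^2n)$ has depth at least $n^{1-o(1)}$, regardless of width.*

This identifies a computational role for virtual nodes. After one is added, every node can send it a description of its incident edges and features in $O(1)$ rounds. The virtual node then solves $\Pi'$ and returns the labels. It reduces the depth of efficient networks from $n^{1-o(1)}$ to $O(1)$, although the task needs no information from beyond distance $O(\log n)$.

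### 4.4 Matching CONGEST Is Equivalent to Total NEXP Search

Let $\mathsf C$ be a nonempty class of languages closed under polynomial-time Turing reductions. A *$\mathsf C$-algorithm* runs one polynomial-time program at all nodes and for all $n$, with an oracle in $\mathsf C$. This formalizes RL-CONGEST with resource class $\mathsf C$.

**Theorem 4.** *The following are equivalent.*

- **(a)** *Every total $\mathsf{NEXP}$ search problem has a solver in $\mathsf C$.*
- **(b)** *Let $d(n)$ and $w(n)$ be polynomially bounded and computable in time $\mathrm{poly}(n)$. Every efficiently checkable task with unrestricted networks of depth $d(n)$ and width $w(n)$ has a $\mathsf C$-algorithm of the same depth and width.*
- **(c)** *Every LCL solvable both in linear sequential time and in $O(\log n)$ LOCAL rounds has a $\mathsf C$-algorithm of depth $O(n^{1-\delta})$ for some $\delta>0$.*

Condition (a) implies $\mathsf{NEXP}\cap\mathsf{coNEXP}\subseteq\mathsf C$, since a witness can consist of an answer and its certificate. It holds whenever $\mathsf C\supseteq\mathsf{EXP}^{\mathsf{NP}}$, by prefix search. Hence polynomial-size local circuits fall short of CONGEST unless $\mathsf{EXP}\subseteq\mathsf{P/poly}$. Proving this without an assumption would establish the open lower bound $\mathsf{EXP}^{\mathsf{NP}}\not\subseteq\mathsf{P/poly}$.

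## 5 Some Open Problems

Our tasks are constructed for the separation, and our unconditional bounds concern deterministic networks that are correct on every input. Three questions remain. (1) Does a classical task, such as coloring, show a similar trade-off? (2) Is there an unconditional separation on graphs that already contain a virtual node? (3) Can the exponent $2/3$ in Theorem 1 be raised toward 2?

## 6 Conclusions

Sequential efficiency and small depth do not imply that a problem has an efficient shallow network. This holds for both graph classification and node labeling, and the cost of reducing depth can be exponential. Expressiveness results that allow arbitrary update functions can therefore greatly underestimate the depth that an efficient GNN needs.

# Appendices

## A A Brief Introduction to Two-Prover Games and Dispersers

In a two-prover game, a verifier uses a uniformly random coin string $\omega$ to produce questions $y_1,y_2$. Prover $\iota$ sees only $y_\iota$ and returns an answer $a_\iota$. The verifier decides from $(\omega,a_1,a_2)$. The *value* is the maximum acceptance probability. Theorem 1 uses two known results.

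**Lemma 1 (PCP theorem and parallel repetition).** *For each $K\in\mathsf E$, there is a constant $C$ with the following property. Every nonempty string $z$ and integer $R\ge1$ define a game whose coin string and questions have at most $CR|z|$ bits and whose answers have $CR$ bits. Its verifier runs in time $\mathrm{poly}(|z|,R)$. The value is 1 if $z\in K$ and at most $2^{-R}$ otherwise.*

Indeed, Ben-Sasson et al. (2005) give a polynomial-time nonadaptive PCP verifier for $K$ with $O(|z|)$ coins, proof length $2^{O(|z|)}$, constantly many queries, perfect completeness and constant soundness. Ask one prover for all queried bits and the other for a random one of them (Fortnow et al., 1994). Then apply Raz's (1998) theorem with $O(R)$ repetitions.

**Lemma 2 (Guruswami et al., 2009).** *There is an integer $c_0\ge1$ with the following property. For all large $\lambda$ and every power of two $M\in[2,2^\lambda]$, there are $k=\lambda^{c_0}$ maps $e_i:\{0,1\}^{\lambda^2}\to[M]$, uniformly computable in time $\mathrm{poly}(\lambda)$, such that*
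$$|\mathcal L|\ge M^2\quad\Longrightarrow\quad\Big|\bigcup_{i\in[k]}e_i(\mathcal L)\Big|>M/2 .$$

These are the seed restrictions of their extractor with entropy $2\log M$, output length $\log M$, error $1/4$ and seed length $O(\log\lambda)$, repeated if necessary. Using extractors to bound list sizes follows Ta-Shma & Zuckerman (2004).

## B Proof of Theorem 1

We assume that $n$ is large and make the property empty for the finitely many remaining sizes. Take $k=\lambda^{c_0}$ and $B=\lfloor n^\varepsilon\rfloor+1$. Let $M$ be the largest power of two not exceeding $(n/B)^{2/3}/(k\lambda^2)$, and put
$$t=\lfloor M/(2k)\rfloor,\qquad r=\lambda\lceil\sqrt M\rceil .$$
Both $M$ and $t$ are $n^{2/3-2\varepsilon/3-o(1)}$.

Identify $[M]$ with the field of order $M$. Let $\mathcal C\subseteq[M]^M$ consist of the evaluation vectors of polynomials of degree at most $t$. Then $2^t<|\mathcal C|\le2^M$, and distinct codewords agree in at most $t$ positions.

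### B.1 The template

A *cable* between two nodes has $M$ layers of $r$ nodes each and is the union of $r^2$ paths, called *wires*. Wire $(a,b)\in[r]^2$ leaves the first endpoint through a private node. It visits node $a$ of each odd layer and node $b$ of each even layer, in order. It reaches the second endpoint through another private node. The wires are edge-disjoint.

A *block* consists of:

- a *center* with $r^2$ pendant leaves, and a separate *switch* node;
- $2k+1$ *sites*, indexed by $j\in\{0\}\cup(\{1,2\}\times[k])$, where site $j$ has two *terminals* $v_j,v'_j$ joined by an edge called its *bridge*;
- a cable from the center to each terminal;
- a *switch path* with $M$ inner nodes from the switch to each $v_j$.

Take $B$ blocks and join their centers in a path. This uses $O(BkM^{3/2}\lambda^2)=o(n)$ nodes. Add leaves at the first center to reach $n$ nodes, and number the nodes canonically. Call this graph $G_n$.

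An input gives each node a *name* in $[n]$ and each edge a bit. It is *consistent* if:

- the names define an isomorphism to $G_n$;
- each wire carries the same bit on all its edges;
- in each block $\nu$, all switch paths carry a common bit $\beta_\nu$.

Each cable then carries an $r^2$-bit string visible to both endpoints. Its first $M\log M$ bits form a *payload* in $[M]^M$. The remaining bits form a *header*, padded with $10\cdots0$.

### B.2 The diagonal position

In every simulation on $G_n$, identifiers equal names. Fix a network of depth $d$, a site, a header $y$ and a payload $X$. For $\beta\in\{0,1\}$, define the *reference input* as follows. Both cables of the site carry $(y,X)$, the switch paths of its block carry $\beta$, and all other edges carry 0.

When $2d+1\le M$, removing the bridge splits the nodes within distance $2d$ of the two terminals into two *sides*. The *signature* of $(y,X)$ at the site records, for both values of $\beta$:

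- all messages crossing the bridge in the reference input;
- for each side, the pooled output of its nodes within distance $d$ of the terminals.

Read $u\in\{0,1\}^M$ as a padded encoding of a program and a depth $d$ with $2d+1\le M$. At site 0 of block $\nu$, compute this network's signatures of $(u,X)$ for all $X\in\mathcal C$. Allow $2^M$ steps per call, and pool in order of names. Take the first pair of distinct codewords with equal signatures, and let $\mathrm{pos}(n,\nu,u)$ be the first position where they differ. If the encoding is invalid, a call fails, or there is no such pair, set $\mathrm{pos}(n,\nu,u)=0$.

This takes time $2^{O(M)}$. With subsets $S\subseteq[M]$ encoded as $M$-bit vectors, it follows that
$$K=\{(n,\nu,u,S):\mathrm{pos}(n,\nu,u)\in S\}\in\mathsf E .$$

Apply Lemma 1 to $K$ with $R=4\lambda$. The template and $K$ were defined without reference to this game, so there is no circularity. Instances, coins and questions have $O(M\lambda)$ bits, while $r^2\ge M\lambda^2$. They therefore fit in headers and on the pendant edges. Answers have $O(\lambda)$ bits, and we pad them to $\lambda^2$ bits when applying $e_i$.

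### B.3 The property

Block $\nu$ of a consistent input is *well formed* if there is an instance $z=(n,\nu,u,S)$ such that:

- its first pendant edges carry a coin string $\omega$ of the game for $z$, producing questions $y_1,y_2$;
- both cables of site 0 have header $u$;
- both cables of each site $(\iota,i)$ have header $(z,y_\iota)$.

Let $X_j,X'_j$ be the payloads at $v_j,v'_j$, and let $S_j$ be the set of positions where they agree. A well-formed block is *matched* if $X_j=X'_j$ for every $j$. It is *exposed* if $S_0=S$ and no answer pair $(a_1,a_2)$ accepted on $\omega$ satisfies
$$e_i(a_\iota)\in S_{(\iota,i)}\qquad\text{for all }\iota\in\{1,2\},\ i\in[k].\tag{1}$$

**An input belongs to $\mathcal P$ if it is consistent and every block $\nu$ is either matched, or exposed with $\beta_\nu=0$.**

There are only polynomially many answer pairs, so $\mathcal P\in\mathsf P$. The definition uses features and does not use identifiers.

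### B.4 Upper bounds

In round 1, nodes exchange names. Each node checks that its neighbors have exactly the names prescribed by $G_n$, each occurring once. If all checks pass, the name map is a covering map. It is surjective because $G_n$ is connected, and hence it is an isomorphism because both graphs have $n$ nodes. Nodes also check the wires and switch paths passing through them. Each center rejects unless its block is matched or exposed. All these checks take polynomial time.

In round 2, both terminals of a site compute a position from their header.

- Site 0 uses $\mathrm{pos}(n,\nu,u)$.
- If $z\in K$, site $(\iota,i)$ uses $e_i(a_\iota)$, where $a_\iota$ is the answer to $y_\iota$ in the lexicographically first perfect pair of strategies. If $z\notin K$, it uses position 0.

Terminal $v'_j$ sends its payload symbol at that position. Terminal $v_j$ rejects if its switch bit is 1 and its own symbol is different. A terminal with malformed data simply rejects.

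Suppose the first-round checks pass. No terminal rejects in a matched block or in a block with $\beta_\nu=0$. Consider an exposed block with $\beta_\nu=1$. If $z\notin K$, then $\mathrm{pos}(n,\nu,u)\notin S=S_0$, so site 0 rejects. If $z\in K$, the perfect strategies give an accepted answer pair. This pair violates (1), so another site rejects. This proves part 1.

For part 2, the terminals compare their entire payloads. Sending a payload takes $M$ rounds at width 1. Alternatively, a standard random fingerprint of $O(\log n)$ bits detects a difference in one round with probability at least $1-1/n$.

### B.5 Lower bound

Suppose a network has $dw+s+\log T<n^{2/3-\varepsilon}$ and a readout of at most $n^\varepsilon$ bits. For large $n$, we have $2d+1\le M$ and $T\le2^M$, and the program and depth have an encoding $u\in\{0,1\}^M$. A signature can be encoded in $O(dw\lambda+n^\varepsilon)=o(t)$ bits. Since $|\mathcal C|>2^t$, for every site and header there are two distinct codewords with equal signatures. Call them a *collision*.

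**Step 1: every block can be exposed using collisions.** Fix a block $\nu$. At site 0, use the collision that defines $\mathrm{pos}(n,\nu,u)$, and let $S$ be its agreement set. By construction, $z=(n,\nu,u,S)\notin K$.

For every site $(\iota,i)$ and question $y$, fix a collision for header $(z,y)$. Its agreement set $S_{\iota,i}(y)$ has at most $t$ elements. Define the list of answers
$$\mathcal L_\iota(y)=\{a:e_i(a)\in S_{\iota,i}(y)\text{ for all }i\in[k]\}.$$
The images of this list under the maps $e_i$ cover at most $kt\le M/2$ positions. Lemma 2 gives $|\mathcal L_\iota(y)|<M^2$.

Suppose every coin string had an accepted pair in $\mathcal L_1(y_1)\times\mathcal L_2(y_2)$. Provers answering uniformly from their lists would then win with probability at least $M^{-4}>2^{-R}$. This contradicts $z\notin K$. Choose a coin string with no such pair, and install its headers and the corresponding collisions $(X_j,X'_j)$. The block is exposed and is not matched.

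For $\mu,\beta\in\{0,1\}^B$, define an input $I(\mu,\beta)$ with these headers and coins and with switch bits $\beta$. Block $\nu$ has payloads $(X_j,X'_j)$ if $\mu_\nu=1$, and $(X_j,X_j)$ otherwise. Unspecified edges carry 0. Then
$$I(\mu,\beta)\in\mathcal P\iff\text{no }\nu\text{ has }\mu_\nu=\beta_\nu=1.\tag{2}$$

**Step 2: the pooled output has the form $F(\mu)\oplus G(\beta)$,** where $\oplus$ is the pooling operation. Consider a site in a block with $\mu_\nu=1$. We claim that after round $\tau\le d$, every node within distance $2d-\tau$ of its terminals has the same state as in a reference input with bit $\beta_\nu$. The reference payload is $X_j$ on the side of $v_j$ and $X'_j$ on the side of $v'_j$.

This holds initially. In the inductive step, messages within a side agree by the induction hypothesis. Messages across the bridge agree because the two reference inputs have the same bridge transcript. This proves the claim. If $\mu_\nu=0$, the same statement holds with $X_j$ on both sides.

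Equal signatures also have equal pooled outputs on each side. Hence the pooled output of the nodes within distance $d$ of the site's terminals depends only on $\beta_\nu$.

Now take a node at distance greater than $d$ from all terminals. Its radius-$d$ ball lies in one component of $G_n$ with the terminals deleted. In the component containing the centers, its output depends only on $\mu$. In any other component, its output depends only on $\beta$. This gives the stated decomposition.

**Step 3: the readout fails.** The function $F$ takes fewer than $2^B$ values, so $F(\mu)=F(\mu')$ for some $\mu\ne\mu'$. Exchanging them if necessary, some $\nu$ has $\mu'_\nu=1$ and $\mu_\nu=0$. Let $\beta$ be the complement of $\mu$. By (2), $I(\mu,\beta)\in\mathcal P$ and $I(\mu',\beta)\notin\mathcal P$. Their pooled outputs are equal, so the network errs on one of them. ∎

## C From Search Problems to Labeling Tasks

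### C.1 Address systems

Let $\Gamma=\{0,1,2\}$. An *address system* over a finite alphabet $\Sigma$ assigns a nonempty relation $\rho(x,y)\subseteq\Gamma^2$ to each pair of words of equal length. We require that a finite automaton reading $x$ and $y$ in parallel determines $\rho(x,y)$, and that $\rho(x,x)$ is equality. A *solution at length $\ell$* is a map $f:\Sigma^\ell\to\Gamma$ with $(f(x),f(y))\in\rho(x,y)$ for all $x,y$.

**Lemma 3.** *Every total $\mathsf{NEXP}$ search problem $(p,V)$ has an address system and a constant $C$ such that:*

1. *Solutions exist at every length $\ell$. If accepted witnesses are computable in time $2^{O(p(|u|))}$, then a solution is computable in time $2^{O(\ell)}$.*
2. *For $\ell\ge Cp(|u|)$, there are words $x_\ell(u,i)$, computable in time $\mathrm{poly}(\ell)$, such that $(f(x_\ell(u,i)))_i$ is an accepted witness for $u$ whenever $f$ is a solution at length $\ell$.*

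*Proof.* The Cook–Levin construction gives a satisfiable 3-CNF $\Phi_u$ whose first variables are the witness bits. Its satisfying assignments restrict to accepted witnesses, and every accepted witness extends to a satisfying assignment in time $2^{O(p(|u|))}$. Index its clauses and variables by strings of a common length $\Theta(p(|u|))$.

There is a deterministic one-tape machine $Q$ that, given $(j,u,c)$ with $j\in\Gamma$, computes the $j$-th literal $(\pm,u,v)$ of clause $c$. It uses space $O(p(|u|))$ and halts in a standard final configuration containing only that literal. On invalid clause indices it loops.

We use the configurations of $Q$, padded with blanks, as words. We also use *clause words* $(\star,u,c)$, obtained from start configurations by replacing $j$ with a new symbol. Define $\rho(x,y)$ to be:

- equality, if $y=x$ or $y$ is the successor configuration of $x$;
- $\{(0,1),(1,0)\}$, if $x,y$ are final configurations $(+,u,v),(-,u,v)$;
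- $\{(a,b):a=j\Rightarrow b=1\}$, if $x=(\star,u,c)$ and $y$ is the start configuration $(j,u,c)$;
- $\Gamma^2$ otherwise.

Here $u,c,v$ range over all bit strings. The cases are disjoint, and finite automata recognize them.

For part 1, fix a satisfying assignment of each $\Phi_u$, and give invalid variable indices the value 0. From a configuration $x$, follow successors within length $\ell$. If a final configuration is reached, let $f(x)$ be the truth value of its literal. Otherwise let $f(x)=1$.

Let $f(\star,u,c)$ be the least $j$ with $f(j,u,c)=1$. Such a $j$ exists: either one of the three runs does not finish, or all three produce the literals of a satisfied clause. Give all other words the value 0. This is a solution. A run ends or repeats within $2^{O(\ell)}$ steps, and a valid variable index fits in a word only if $p(|u|)=O(\ell)$. The time bound follows.

For part 2, choose $C$ so that all literals of $\Phi_u$ and all runs on its clauses fit. In any solution, the second relation makes the values of the final configurations a Boolean assignment. For a clause $c$, put $j=f(\star,u,c)$. The third relation gives $f(j,u,c)=1$, and the first carries this value to the $j$-th literal. Thus the assignment satisfies $\Phi_u$. Take $x_\ell(u,i)$ to be the final configuration of the positive literal for witness bit $i$. ∎

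### C.2 The labeling task

Fix an address system. Taking the transition monoid of a suitable automaton, we obtain a finite monoid $\mathcal M$ and a surjective homomorphism $\eta:(\Sigma^2)^*\to\mathcal M$. The element $\eta(x,y)$ determines both $\rho(x,y)$ and whether $x=y$. We store words in binary trees whose levels are joined by paths, a standard LCL gadget (Balliu et al., 2020).

**Inputs.** Each node has a letter $\sigma(v)\in\Sigma$ and a *phase* in $\{0,1\}$. Each edge is oriented and has type $L$, $R$, $H$, $N$ or blank. The output rules ignore an edge if:

- it is blank;
- it shares its tail, or its head, with another edge of the same type; or
- it is one of several edges of types $L,R$ with the same head.

The remaining edges define partial injections $L,R,H,N$. We call $Lv$ and $Rv$ the children of $v$. Each node has at most one parent. A root has no parent, and a leaf has no children.

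A node $v$ is *sound* if the following conditions hold, where each equation requires both sides to be defined.

1. It has zero or two children. For $F\in\{H,N\}$, if $Fv$ exists, then $v$ is a leaf exactly when $Fv$ is.
2. If it has children, then $HLv=Rv$.
3. If it has children and $Hv$ exists, then $HRv=LHv$.
4. If it has children and $Nv$ exists, then $NLv=LNv$ and $NRv=RNv$.

The *certified* nodes form the least set containing every sound node all of whose children are in the set.

**Lemma 4.** *The descendants of a certified node form a perfect binary tree. If $v$ and $Nv$ are certified, then $N$ is an order-preserving isomorphism between their trees.*

*Proof.* By the inductive definition and uniqueness of parents, the descendants form a finite full binary tree. Suppose that $a$ and $Ha$ are certified and have perfect trees. Their heights are equal by induction: either both are leaves, or we can pass to $Ra$ and $HRa=LHa$. Applying this to $Lv$ and $HLv=Rv$ proves perfection by induction. The last assertion follows by induction from conditions 1 and 4. ∎

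A *tower* is the tree of a certified root $v$. Its *word* $x(v)$ lists the letters of its leaves from left to right. Towers are disjoint and have height at most $\log n$. At height $h$, the word has length $\ell(h)=2^h$.

**Outputs.** Each node outputs $g(v)\in\mathcal M\cup\{\bot\}$ and $a(v)\in\Gamma$, subject to three rules.

- **(O1)** A sound leaf has $g(v)=\eta(\sigma(v),\sigma(Nv))$ if $Nv$ exists, and $g(v)=1_{\mathcal M}$ otherwise.
- **(O2)** A sound inner node with $g(Lv),g(Rv)\ne\bot$ has $g(v)=g(Lv)g(Rv)$.
- **(O3)** Suppose $v$ and $Nv$ are roots and $g(v),g(Nv)\ne\bot$. If their phases agree and $g(v)$ indicates equal words, then $a(v)=a(Nv)$. We call this a *copy link*. If their phases are $(0,1)$, then $(a(v),a(Nv))$ lies in the relation determined by $g(v)$. We call this a *test link*.

These rules have constant radius, so they define an LCL. They force $g$ on all certified nodes. In particular, $g(v)=\eta(x(v),x(Nv))$ when $v$ and $Nv$ are certified roots.

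### C.3 Two ways to solve the task

Compute certification, heights and $g$ from the leaves upward, and set $g=\bot$ on uncertified nodes. This satisfies (O1) and (O2). It takes linear sequential time, or $O(\log n)$ rounds at width 1.

The links now partition the towers into paths and cycles, which we call *chains*. Towers in a chain have equal height. The phase never decreases along a link and increases at a test link. Hence a path has at most one test link, and a cycle has none. Each chain can be labeled by either of two methods.

- **Lookup.** Each root collects its word and outputs $f(x(v))$, using a fixed solution $f$ at that length.
- **Relay.** The endpoints of the test link take the first pair in its relation and pass their values outward along copy links. If there is no test link, all roots keep the default value 0.

Both methods satisfy (O3). Nodes other than certified roots output $a=0$. Relay takes linear sequential time, or $O(n/2^h)$ rounds for towers of height $h$. Lookup takes $O(\log n)$ LOCAL rounds.

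### C.4 Shallow networks compute solutions

**Lemma 5.** *Suppose a depth-$d$ network solves the task on $n$ nodes, and $(d+2)2^{h+2}\le n$. Then there is a solution $f$ at length $\ell(h)$ such that each $f(x)$ is obtained by one run of the network on an input constructible in time $\mathrm{poly}(n)$.*

*Proof.* For words $x,y$, take $2(d+2)$ perfect trees of height $h$. Join consecutive nodes on each level by $H$-edges. Join corresponding nodes of consecutive trees by $N$-edges. Give the first $d+2$ trees word $x$ and phase 0, and give the others word $y$ and phase 1. Attach a blank path to the first root to reach $n$ nodes. Fix all identifiers and remaining features independently of $x,y$.

The graph is connected, its degrees are at most 7, and every tree is a tower. The first root is at distance greater than $d$ from the second half, so its label $a$ is a function $f(x)$. Likewise, the last root's label is a function $f'(y)$. The copy links and the one test link force $(f(x),f'(y))\in\rho(x,y)$. Taking $y=x$ gives $f=f'$, so $f$ is a solution. ∎

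## D Proof of Theorem 2 and Corollary 1

Fix $K^*\in\mathsf E$ to which every language in $\mathsf E$ reduces in polynomial time with linear growth in length. One example is the set of padded programs $u$ that accept within $2^{|u|}$ steps. Consider the search problem with $p(m)=m+1$ that accepts a witness exactly when its first bit indicates whether $u\in K^*$. Let $\Pi$ be the resulting LCL. By Appendix C.3, it is solvable in linear sequential time.

**Lemma 6.** *There is a constant $C_1$ such that, if a network solves $\Pi$ and $(d+2)2^{h+2}\le n$, then $\ell(h)\le C_1(s+\log(nT))$.*

*Proof.* We use the standard diagonalization for time-bounded Kolmogorov complexity. Let $\xi_q$ be the first $q$-bit string that no program of fewer than $q$ bits prints within $2^q$ steps. It exists by counting and is computable in time $2^{O(q)}$. Thus $\{1^q0^i:i<q,\ \xi_q[i]=1\}\in\mathsf E$. Each bit of $\xi_q$ therefore reduces to an instance of $K^*$ of length $O(q)$.

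Put $q=\lceil C_2(s+\log(nT))\rceil$, and suppose $\ell(h)$ exceeds a sufficiently large constant multiple of $q$. In particular, $q\le n$. By Lemmas 3 and 5, we can print $\xi_q$ using $q$ simulations of the network. The printing program consists of fixed code, the network's program and the numbers $n,d,h,q$. It has $O(s+\log n)$ bits and runs in time $(nT)^{O(1)}$, with constants independent of $C_2$. For large $C_2$, these bounds are below $q$ and $2^q$, respectively. This contradicts the definition of $\xi_q$. ∎

**Lower bound.** Choose the least $h$ with $2^h>C_1(s+\log(nT))$. Lemma 6 gives $d+2>n/2^{h+2}$.

For the logarithmic term, take two linked towers of height $h=\lfloor\log n\rfloor-2$, padded as in Lemma 5. The value $g$ at the first root determines whether their words are equal. Every leaf of either tower is at distance at least $h$ from that root, so $d\ge h$. Together, these bounds prove part 1.

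**Upper bound.** By Lemma 3, lookup on words of length $\ell$ takes time $2^{O(\ell)}$. Choose $h_0$ with $2^{h_0}=\Theta(\log T)$ such that lookup takes at most $T/2$ steps at heights up to $h_0$. Use lookup at these heights and relay at greater heights. All towers of a chain make the same choice.

Relay takes $O(n/\log T)$ rounds. Collecting words one level at a time takes
$$\sum_{h\le h_0}O\left(1+\frac{2^h}{w\lambda}\right)=O\left(\log n+\frac{\log T}{w\log n}\right)$$
rounds. All other local work takes polynomial time, which is at most $T/2$ for large $C$. The program needs only fixed code and its numerical parameters, which take $O(\log n)$ bits. ∎

**Proof of Corollary 1.** Lemma 5 uses only determinism and depth, so it also applies to local circuits that differ between nodes. We may assume that $n/(d+2)$ exceeds a large constant, since otherwise the bound is immediate. Reduce the assumed hard language to $K^*$ and apply Lemmas 3 and 5. This gives circuits of size $\mathrm{poly}(n,S)=\mathrm{poly}(S)$ for that language at an input length $m=\Theta(n/(d+2))$. Hence $\log S=\Omega(n/(d+2))$. The logarithmic lower bound gives $d\ge1$, and the corollary follows. ∎

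## E Proof of Theorem 3

We change which leaves form a tower's word. For $j\in\{0,1,2\}$, let $x_j(v)$ list the letters of the leaves reached from $v$ using exactly $j$ edges of type $R$. At height $h$, this word has length $\binom hj$. At an inner node,
$$x_j(v)=x_j(Lv)\,x_{j-1}(Rv),$$
where $x_{-1}$ is empty.

Define $\Pi'$ by replacing each value $g\ne\bot$ in $\Pi$ with a triple $(g_0,g_1,g_2)$. At a sound leaf, $g_0$ is given by (O1) and $g_1=g_2=1_{\mathcal M}$. Rule (O2) becomes $g_j(v)=g_j(Lv)g_{j-1}(Rv)$, with $g_{-1}=1_{\mathcal M}$. Rule (O3) uses $g_2$. The word of a tower is now $x_2$, so $\ell(h)=\binom h2$. Appendix C.3 and Lemmas 5 and 6 hold with the same proofs.

For the upper bound, use lookup everywhere. The words $x_0,x_1$ have $O(\log n)$ bits, so they can be computed upward in $O(1)$ rounds per level. A root's word $x_2$ is a concatenation of the words $x_1(Rv)$ over the inner nodes $v$ of its leftmost path. These occupy $O(h)$ messages and can be pipelined to the root in $O(h)$ rounds. Evaluating the solution takes time $2^{O(h^2)}\le n^{O(\log n)}$.

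For the lower bound, choose the least $h$ with $\binom h2>C_1(s+\log(nT))$. Lemma 6 gives
$$d+2>\frac{n}{2^{h+2}}\ge\frac{n}{2^{O\left(\sqrt{s+\log(nT)}\right)}}.$$
This is $n^{1-o(1)}$ when $s+\log T=o(\log^2n)$. ∎

## F Proof of Theorem 4

**(a) implies (b).** A node's history consists of its initial data and its received messages, and has $\mathrm{poly}(n)$ bits. A network of depth $d(n)$ and width $w(n)$ is therefore a table of $2^{\mathrm{poly}(n)}$ bits mapping histories to messages and outputs. We can verify a table in time $2^{\mathrm{poly}(n)}$ by trying every input and identifier assignment.

Finding a correct table for $n=|u|$ is thus a total $\mathsf{NEXP}$ search problem. Each node keeps its history and asks a solver for the required table entries, with $u=1^n$. All nodes use the same table, so the result is correct and has the same depth and width.

**(b) implies (c).** A node's view has a description of $\mathrm{poly}(n)$ bits. An $O(\log n)$-round LOCAL algorithm can therefore be implemented with polynomial width by collecting views. Apply (b).

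**(c) implies (a).** Given a total $\mathsf{NEXP}$ search problem, construct its LCL as in Appendix C. Relay solves it in linear sequential time, and lookup solves it in $O(\log n)$ LOCAL rounds. By (c), it has a $\mathsf C$-algorithm of depth at most $d(n)=\lceil cn^{1-\delta}\rceil$ for some positive rationals $c$ and $\delta<1$.

Given $u$, choose the least $h$ with $2^h\ge Cp(|u|)$, where $C$ is the constant of Lemma 3. Choose the least $n$ with $(d(n)+2)2^{h+2}\le n$. Then $n=\mathrm{poly}(|u|)$. By Lemmas 3 and 5, one simulation of the algorithm gives any requested bit of an accepted witness for $u$. The parameters depend only on $u$, so all these bits belong to the same witness. The simulation is a polynomial-time computation with an oracle in $\mathsf C$. By closure, the solver belongs to $\mathsf C$. ∎
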